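# The Query Complexity of Active Learning with Oracle Epiphany: Waiting versus Detecting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oracle epiphany model of Huang et al. [2016], a labeler abstains on $K$ hidden regions, and each new query to a region makes up her mind there with probability $\beta$. Huang et al. conjectured that the price of this behavior is $K/\beta$ queries. We determine the minimax query complexity of agnostic active learning in this model, up to logarithmic factors, for all $K$ and all $\beta\le 1/2$. Let $d$ be the VC dimension, $r$ the ratio of the noise level to the target regret, and $M=dr^2$. Under a mild richness condition, and in the usual range where a perfect oracle requires about $M$ queries, the answer is

$$M+rK+\frac1\beta\min\left\{rK,\sqrt{KM},M\right\}+K\min\left\{\frac r\beta,\Big(\frac{M}{\beta^2}\Big)^{1/3},M\right\}.$$

The price can thus be polynomially larger or smaller than $K/\beta$. The last term is the cost of detecting epiphanies, which the oracle does not announce. Attaining it can require repeating old queries, although a repeated query never causes an epiphany.

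## 1 Introduction

Human annotators often settle on a concept while they are labeling it [Kulesza et al., 2014]. Consider an annotator for *job advertisement vs. others*. She may skip several unpaid internships before deciding that they all count. Huang et al. [2016] modeled this with $K$ hidden regions, each of which has an "epiphany" with probability $\beta$ whenever a new item from it is queried.

Let $\nu$ bound the error of the best hypothesis, let $\epsilon$ be the target regret, and put $r=\nu/\epsilon$ and $M=dr^2$. The Oracular-EPICAL algorithm of Huang et al. makes roughly $\theta(M+rK/\beta)$ queries, where $\theta$ is the disagreement coefficient. They conjectured that $\Omega(K/\beta)$ is the tight lower bound on the price of epiphany.

The quantity $K/\beta$ is the time needed to wait for every epiphany. A learner could instead treat a few epiphanies as a sample of those still to come. The difficulty is that epiphanies are silent: the label of the decisive internship looks like any other label. To learn that something changed, the learner can show the annotator items she skipped earlier, and this also costs queries. We show that the optimal tradeoff has cost

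$$\Psi\triangleq M+rK+\underbrace{\frac1\beta\min\{rK,\sqrt{KM},M\}}_{\Psi_{\rm wait}}+\underbrace{K\min\Big\{\frac r\beta,\Big(\frac M{\beta^2}\Big)^{1/3},M\Big\}}_{\Psi_{\rm det}}.$$

Two cases illustrate the formula, with logarithms ignored.

- For a fixed class and fixed $\nu,\epsilon$, the complexity is $K+1/\beta$. The two epiphany parameters add rather than multiply.
- For constant $d$ and $\nu$, with $K=r^2$ and $\beta=1/r$, the complexity is $r^{10/3}$. The conjecture suggests $r^3$, and Oracular-EPICAL guarantees $\theta r^4$. Any learner that never repeats a query needs $r^{7/2}$.

Other work on abstaining labelers assumes a response mechanism that does not change over time [Yan et al., 2016, Setoudehtazangi and McLachlan, 2026]. For perfect oracles, $\Omega(M)$ queries are necessary [Kääriäinen, 2006, Beygelzimer et al., 2009], and Hanneke [2025] matched this leading term. Our outer loop adapts his AVID algorithm. We also borrow Chebyshev moment matching from the estimation of unseen species [Valiant and Valiant, 2011, Wu and Yang, 2019], and randomized truncation from Rhee and Glynn [2015].

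We make three contributions: (*i*) an estimator that monitors abstained items, which gives the upper bound in Section 3; (*ii*) a matching lower bound against all adaptive learners in Section 4; (*iii*) a polynomial separation between learners that repeat queries and those that do not, also in Section 4.

## 2 Problem Setting

Let $\mathbb H$ be a class of classifiers $\mathbb X\to\{-1,1\}$ on a standard Borel space, with VC dimension $2\le d<\infty$ and the usual measurability properties. Its *star number* $\mathfrak s\le\infty$ is the largest number of points $x_1,\dots,x_{\mathfrak s}$ admitting $h_0,\dots,h_{\mathfrak s}\in\mathbb H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$.

An *instance* consists of at most $K$ disjoint regions $\mathbb U^k\subseteq\mathbb X$ and a distribution $\mu$ on labeled examples. The marginal of $\mu$ is non-atomic, and $\inf_{h\in\mathbb H}\operatorname{err}(h)\le\nu$. The learner knows $\mathbb H,\epsilon,\nu,K,\beta$. It may draw unlimited unlabeled examples and query any of them.

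The first query of an example is *fresh*, and later ones are *repeats*. Both count toward the query complexity. Every region starts *unresolved*, and the oracle behaves as in Huang et al. [2016]:

- Outside the unresolved regions, she returns the example's label.
- A fresh query in an unresolved region resolves it with probability $\beta$, and she then returns the label. Otherwise she returns $\bot$.
- A repeat in an unresolved region returns $\bot$.

Let $Q$ be the least $n$ for which some learner, making at most $n$ queries, returns on every instance a classifier $f$ with $\operatorname{err}(f)\le\inf_{\mathbb H}\operatorname{err}+\epsilon$ with probability at least $0.95$. We do not require $f\in\mathbb H$.

Throughout, $K\ge1$, $0<\beta\le1/2$, $\nu\le1/2$, and $r\ge r_0$ for a large absolute constant $r_0$. Set $L=\lceil10\ln(dK/\epsilon)\rceil$, which is then also large. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $L$, and so hide no dependence on $\beta$. The letters $c,C$ denote positive absolute constants.

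Put $u^*=\min\{1,\sqrt{K/M},(\beta M)^{-1/3}\}$. Comparing the terms of $\Psi$ gives four regimes.

| Regime | Order of $\Psi_{\rm wait}+\Psi_{\rm det}$ |
|---|---|
| $u^*\le1/r$ | $rK/\beta$ |
| $1/r<u^*=\sqrt{K/M}<1$ | $K/(\beta u^*)=\sqrt{KM}/\beta$ |
| $1/r<u^*=(\beta M)^{-1/3}<1$ | $K/(\beta u^*)=K(M/\beta^2)^{1/3}$ |
| $u^*=1$ | $M/\beta+KM$ |

Both of our bounds use a classical extrapolation rule, proved in Appendix A.

**Lemma 1.** *There are nodes $s_0,\dots,s_L\in[L^{-2},1]$ and weights $a_l$ with $A\triangleq\sum_l|a_l|\le5$ such that every entire function $F(s)=\sum_ic_is^i$ satisfies*
$$\Big|\sum_la_lF(s_l)-F(0)\Big|\le5\sum_{i>L}|c_i|.$$

## 3 The Upper Bound

The core task is to estimate $\rho(f)\triangleq\mathbf E_\rho[yf(x)]$ for all $f$ in a finite class $\mathbb F$, given fresh examples from a distribution $\rho$. Alg. 1 first waits until the unresolved mass is at most $u$. It then corrects for that mass by watching abstained examples, which we call *sentinels*.

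---

**Algorithm 1** SENTINEL$(\rho,\mathbb F,\gamma,u)$

1. Set $v=\ln(3|\mathbb F|)$, $M'=v/\gamma^2$, $m=\lceil K/\gamma\rceil$, $\pi_i=\min\{1,K/(ui)\}$, $w=\lceil1/(\beta u)\rceil$, $b=w+\lceil u^{-2}\rceil$, and $T=\lceil L^4M'u^2\rceil$.
2. If $u<1$, make $\lceil100K/(\beta u)\rceil$ fresh queries.
3. Query fresh examples $x_1,\dots,x_m$. Those that receive $\bot$ are the sentinels.
4. For $t=1,\dots,T$:
   - Draw $J\in\{1,\dots,m\}$ with $\Pr\{J\ge i\}=\pi_i$. Independently draw $l$ with probability $|a_l|/A$.
   - Repeat the sentinels of index at most $J$. Make $\mathrm{Binomial}(w,s_l)$ fresh queries. Repeat the same sentinels again.
   - If no answer changed between the two passes, set $Z_t=0$. Otherwise let $i$ be the least index that changed, and set $Z_t(f)=A\operatorname{sign}(a_l)\,y_if(x_i)/(\beta ws_l\pi_i)$.
   - Make further fresh queries until the round contains $b$ of them.
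5. Return $\frac1{Tb}\sum yf(x)+\frac{1-\beta}T\sum_tZ_t(f)$, where the first sum is over the fresh queries of step 4 that received a label.

---

The random cutoff $J$ lets the algorithm watch up to $K/\gamma$ sentinels while repeating only $\tilde O(K)$ per round on average. The random window length cancels the bias that arises when several epiphanies fall in one window.

Sampling from all of $\mu$ would require accuracy $\gamma\approx\epsilon$. Alg. 2 follows Hanneke [2025] in isolating a set $\Delta$ of mass $O(\nu)$, on which $\gamma\approx1/r$ suffices. It runs on a finite cover $\mathbb G\subseteq\mathbb H$.

---

**Algorithm 2** Active learning with sentinels

Start with $\mathbb V=\mathbb G$, $\Delta=\emptyset$, $\xi=1$, and repeat:

1. Let $\mathbb F$ consist of the classifiers equal to $h$ on $\Delta$ and to $\operatorname{maj}(h_1,h_2,h_3)$ off $\Delta$, for $h,h_1,h_2,h_3\in\mathbb V$.
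2. Compute estimates $\hat e(f)$ of $\operatorname{err}(f)$ for $f\in\mathbb F$, accurate to $\xi/48$ up to a common additive constant. Let $\hat f$ and $\hat h$ minimize $\hat e$ over $\mathbb F$ and $\mathbb V$, respectively.
3. If $\xi\le\epsilon$ or $\hat e(\hat f)\le\hat e(\hat h)-\xi/24$, return $\hat f$.
4. Set $\mathbb V\leftarrow\{h\in\mathbb V:\hat e(h)\le\hat e(\hat h)+\xi/24\}$.
5. While some $f,g\in\mathbb V$ have $\mu(\{f\ne g\}\setminus\Delta)>3\xi/4$, add $\{f\ne g\}$ to $\Delta$. Then set $\xi\leftarrow3\xi/4$.

---

**Theorem 2.** *Let $\Lambda=d\min\{\mathfrak s,1/\epsilon\}$. For every class $\mathbb H$,*
$$Q=\tilde O\big(\Psi+\Lambda+\min\{K/\beta,\ \Lambda(K+1/\beta)\}\big).$$
*In particular, $Q=\tilde O(\Psi)$ whenever $\Lambda\le M$.*

**Remark** The term $\Lambda$ also appears in Hanneke's bound for a perfect oracle. The condition $\Lambda\le M$ holds for every class once $\epsilon\le\nu^2$. It also holds whenever $r^2\ge\mathfrak s$.

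The analysis uses two lemmas, proved in Appendix A.

**Lemma 3.** *Let $\epsilon/1000\le\gamma\le1$ and $\delta\le0.1$. From any state of the oracle, all $\rho(f)$ with $f\in\mathbb F$ can be estimated within $\gamma$, with probability $1-\delta$. The number of queries is $\ln(1/\delta)$ times either of the following, where $u\in[\gamma,1]$ is arbitrary:*
$$\tilde O\Big(M'+\frac K{\beta\gamma}\Big),\qquad\tilde O\Big(M'+\frac K\gamma+\mathbb 1(u<1)\frac K{\beta u}+\frac{M'u}\beta+KM'u^2\Big).$$

**Lemma 4.** *The mean labels of $n\le(dK/\epsilon)^C$ adaptively chosen sets can all be estimated within $1/1000$, with probability $0.99$, using $\tilde O(n+\min\{K/\beta,\ n(K+1/\beta)\})$ queries in total.*

*Proof of Theorem 2.* **Preprocessing.** We discretize as in Hanneke and Yang [2015]. Draw $C(d/\epsilon)\ln(1/\epsilon)$ unlabeled examples, and let $\mathbb G$ contain one hypothesis for each labeling that $\mathbb H$ induces on them. By the $\epsilon$-net theorem, $\mathbb G$ is an $\epsilon/10$-cover with probability $0.99$. By Sauer's lemma, $\ln|\mathbb G|=O(dL)$.

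Call the atoms of the partition generated by $\mathbb G$ *cells*. With probability $0.99$, more unlabeled data gives their masses within total variation $\epsilon/10$. Replace $\mu$ by the distribution with the estimated masses and the original conditional laws within cells. We can sample from it by rejection, and we know its cell masses exactly. The best $h^*\in\mathbb G$ now has error at most $2\nu$, and it suffices to achieve regret $\epsilon/2$ against $h^*$.

**Correctness.** Assume that step 2 always succeeds. We maintain three invariants:

- (a) $h^*\in\mathbb V$;
- (b) $\mu(\{f\ne g\}\setminus\Delta)\le\xi$ for all $f,g\in\mathbb V$;
- (c) $\mu(\Delta)\le6\Pr\{x\in\Delta,\ h^*(x)\ne y\}$.

Step 4 preserves (a), and step 5 restores (b). If step 3 returns, then (a) and $\mathbb V\subseteq\mathbb F$ give regret at most $\epsilon/24$ in its first case and at most $0$ in its second.

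For (c), note that every survivor of step 4 has error at most $\min_{\mathbb F}\operatorname{err}+\xi/8$. Take survivors $f,g$, and let $\mathbb D=\{f\ne g\}\setminus\Delta$, with $\Delta$ as at the start of the iteration. Replace the values of $f$ and $g$ on $\mathbb D$ by those of $h^*$. Both new classifiers equal $\operatorname{maj}(f,g,h^*)$ off $\Delta$, so both lie in $\mathbb F$. The sum of the two errors drops by $2\Pr\{x\in\mathbb D,h^*(x)=y\}-\mu(\mathbb D)$, and this drop is at most $\xi/4$. Hence
$$\Pr\{x\in\mathbb D,\ h^*(x)=y\}\le5\xi/8.$$
Each new piece added in step 5 lies in such a set $\mathbb D$ and has mass above $3\xi/4$. So $h^*$ errs on at least one sixth of it. This proves (c), and therefore $\mu(\Delta)\le12\nu$.

**Step 2 on $\Delta$.** There are $O(L)$ iterations, each with $\xi>3\epsilon/4$ and $|\mathbb F|\le|\mathbb G|^4$. Apply Lemma 3 with $\rho=\mu(\cdot\mid\Delta)$, $\gamma=1/(1000r)$ and $\delta=c/L$. This estimates the errors on $\Delta$ within $6\nu\gamma\le\xi/96$, and $M'=O(LM)$.

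If $u^*\le1/r$, use the first bound of the lemma. Otherwise use the second with $u=u^*$. When $u^*<1$, both $Mu^*/\beta$ and $KM(u^*)^2$ are at most $K/(\beta u^*)$. By the table in Section 2, the cost is $\tilde O(\Psi)$ in every case.

**Step 2 off $\Delta$.** Hanneke and Yang [2015] prove that, under any distribution, the hypotheses within distance $t$ of a fixed hypothesis have a disagreement region of mass at most $\mathfrak st$. Apply this to $\mu$ conditioned on the complement of $\Delta$. By (b), the disagreement region $\mathbb D_0$ of $\mathbb V$ off $\Delta$ has mass at most $\min\{1,\mathfrak s\xi\}$.

Fix $h_0\in\mathbb V$, and let $\eta(x)$ be the mean label of the cell of $x$. Off $\Delta$, the error of $f\in\mathbb F$ exceeds that of $h_0$ by
$$\mathbf E\big[\mathbb 1(x\in\mathbb D_0,\ f(x)\ne h_0(x))\,h_0(x)\eta(x)\big].$$
The indicator has expectation at most $3\xi$. Draw $\lceil CdL\mu(\mathbb D_0)/\xi\rceil$ cells from $\mu(\cdot\mid\mathbb D_0)$. By Bernstein's inequality and a union bound over $f$ and the iterations, with probability $0.99$ every such expectation is estimated within $\xi/200$, and every estimated mass of an indicator is at most $4\xi$.

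Replacing $\eta$ by the estimates of Lemma 4 adds at most $\xi/250$, for a total below $\xi/96$. Over all iterations, Lemma 4 is applied to $\tilde O(\Lambda)$ cells.

The five failure probabilities sum to at most $0.05$, and the learner halts if it exceeds the stated budget. For the last claim, observe that $\Psi_{\rm wait}\ge\min\{K,M\}/\beta$ and $\Psi_{\rm det}\ge K\min\{1/\beta,M\}$. Their sum is at least $\min\{K/\beta,M(K+1/\beta)\}$. $\square$

## 4 The Lower Bound

Call $\mathbb H$ *thick* if there are disjoint sets $\mathbb X_0,\dots,\mathbb X_{d-1}$, each carrying a non-atomic probability measure, such that every assignment of one label per set is realized by a hypothesis. Halfspaces are thick. Every class becomes thick if examples carry an additional continuous feature that the hypotheses ignore.

**Theorem 5.** *If $\mathbb H$ is thick, then $Q=\tilde\Omega(\Psi)$. A learner that never repeats a query needs*
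$$\tilde\Omega\big(K\min\{r/\beta,\ \sqrt{M/\beta},\ M\}\big)$$
*queries.*

Together with Theorem 2, this gives the main result.

**Corollary 6.** *If $\mathbb H$ is thick and $\min\{\mathfrak s,1/\epsilon\}\le r^2$, then $Q=\tilde\Theta(\Psi)$ for every $K\ge1$ and every $\beta\in(0,1/2]$.*

We work with *mixed instances*. The set $\mathbb X_0$ has mass $1-\nu$, has label $1$, and meets no region. For some $D\le d-1$, the sets $\mathbb X_1,\dots,\mathbb X_D$ have mass $\nu/D$ each. Every example in $\mathbb X_j$ independently draws a *type* from a law that depends only on $j$. The type specifies its label and its region, if any. An example in no region is called *known*.

Let $\eta_j$ be the mean label and $\bar f_j$ the mean of $f$ on $\mathbb X_j$. The regret of $f$ against the best assignment of one label per set is at least
$$\operatorname{loss}(f)\triangleq\frac\nu{2D}\sum_{j=1}^D\big(|\eta_j|-\bar f_j\eta_j\big).$$

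The next three lemmas are proved in Appendix B.

**Lemma 7.** *Fix a learner making at most $n$ queries and a prior on mixed instances. Suppose that, with probability at least $0.06$, there are at most $K$ regions and the loss exceeds $2\epsilon$. Then the learner fails with probability above $0.05$ on some ordinary instance.*

**Lemma 8.** $Q\ge c(M+\Psi_{\rm wait})$.

**Lemma 9.** *If $K\ge L^5$, then $Q\ge crK/L^3$.*

The main step is the cost of detection.

**Lemma 10.** *If $K\ge L^5$ and $1000/r\le u\le1$, then*
$$Q=\tilde\Omega\big(\min\{K/(\beta u),\ KMu^2\}\big).$$
*For learners that never repeat a query, $KMu^2$ can be replaced by $KMu$.*

The construction gives the labels in each region a small bias $\pm\alpha$ whose sign depends on the region's size. Moment matching and a set of known decoys cancel this bias from the observed labels. The learner must therefore correlate labels with region sizes. We show that each query supplies only $\tilde O(\alpha^2/K)$ information for that purpose.

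*Proof of Lemma 10.* Set
$$N=K/L^3\ge L^2,\qquad\alpha=\frac{500}{ru}\le\frac12,\qquad R=\frac N{\beta u},\qquad D=d-1.$$
Consider a learner making $n\le R/2$ queries. We ignore queries in $\mathbb X_0$, which carry no information.

**Step 1: the prior.** Let $B=\lceil1/\alpha\rceil$. Define a measure $\Pi$ on pairs $(s,\phi)$ by placing

- mass $1$ at $(0,-1)$;
- mass $|a_l|$ at $(s_l,\operatorname{sign}a_l)$, for each $l$;
- mass $1/B$ at each grid point $(i/B,0)$, for $1\le i\le B$.

Its total mass is at most $7$. By Lemma 1, for $t\in[0,1]$,
$$\Big|\int\phi e^{-ts}d\Pi\Big|\le\zeta,\qquad\Big|\int\phi se^{-ts}d\Pi\Big|\le\zeta,\qquad\zeta\triangleq\frac{10}{L!}.\tag{1}$$

For each atom $(s,\phi)$ with $s>0$, create $\mathrm{Poisson}(N\Pi(s,\phi)/s)$ regions. Each has *size* $s$, weight $s/\beta$ and mark $\phi$. Add a known group of *decoys* with weight $N$, size $0$ and mark $-1$. Add another known group with weight $R$ and mark $0$.

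Draw $\sigma$ uniformly from $\{-1,1\}^D$. An example in $\mathbb X_j$ joins a region or group with probability proportional to its weight. Its label is $\sigma_jz$, where $z\in\{-1,1\}$ has mean $\alpha\phi$. All the sets $\mathbb X_j$ share the same regions.

The expected number of regions is at most $N(5L^2+1+\ln B)\le6K/L$. Summed over regions, $\sum\phi s$ has mean $N$, $\sum s$ has mean at most $6N$, and both have variance $O(N)$. So with probability $0.99$ there are at most $K$ regions and, for all $j$,
$$\sigma_j\eta_j\ge\frac{\alpha(0.9N/\beta-N)}{9R}\ge\frac{20}r.\tag{2}$$

**Step 2: a clock.** Let each region and group emit Poisson arrivals at a rate equal to its weight. Each arrival carries its own $z$ and its own epiphany coin. The $i$th fresh query uses the $i$th arrival and advances the clock to its time. This reproduces the mixed instance. We stop the interaction at time $1$. Since $n\le R/2$, this interrupts the learner with probability at most $0.01$.

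Call an arrival an *event* if it is a decoy or causes an epiphany. We tell the learner all arrival times and which arrivals are events. A region of size $s$ is resolved at an exponential time of rate $s$. Hence the events $(t_i,s_i,\phi_i,z_i)$, over all $t_i>0$, form a Poisson process with intensity
$$Ne^{-ts}\,\tfrac12(1+\alpha\phi z)\,dt\,d\Pi.$$

**Step 3: shadow sizes.** For $t\le1$, let $P_t$ be the law of an event's size given its time. Let $P_{t,z}$ be the law given also its value of $z$. By (1), their distribution functions differ by at most $2\alpha$. Both laws give mass at least $c\alpha$ to every grid point, and mass at least $1/16$ to $0$.

A shift by $C\alpha$ thus raises either distribution function by at least $2\alpha$, or to $1$. The quantile coupling of $s\sim P_{t,z}$ with $s'\sim P_t$ therefore satisfies
$$|s-s'|\le C\alpha,\qquad\Pr\{s'>0\mid s=0\}\le C\alpha.\tag{3}$$

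For each event with $t_i\le1$, draw a *shadow size* $s_i'$ from this coupling, using independent randomness. For later events put $s_i'=s_i$. Given the times and shadow sizes, the $z_i$ with $t_i\le1$ are independent, and their means are at most $\zeta$ in absolute value.

Let $\omega$ denote all events together with their shadows. For a time interval $I$, let $S_I$, $S'_I$ and $\Phi_I$ be the sums of $s_i$, $s_i'$ and $\phi_is_i$ over $t_i\in I$.

**Step 4: a good event.** Put $h=L^2/N\le1$. Let $\mathbf E_0$ be the event that there are at most $K$ regions, that $cN\le S_{(1,\infty)}\le S_{(0,\infty)}\le CN$, and that every interval $I\subseteq(0,1]$ satisfies:

- (i) $I$ contains at most $CN(|I|+h)$ events;
- (ii) $S_I\ge cN|I|$ if $|I|\ge h$;
- (iii) $|S_I-S_I'|+\alpha|\Phi_I|\le C\alpha\sqrt{LN(|I|+h)}$.

Then $\Pr\{\mathbf E_0\}\ge0.99$, for the following reasons. The bounds on the two total sums follow from Chebyshev's inequality. On $(0,1]$, events occur at rate at most $7N$, and events of size at least $1/2$ occur at rate at least $N/(2e)$. Chernoff bounds on a partition into pieces of length between $h/6$ and $h/3$ give (i) and (ii).

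Given the times, different events are independent. The terms $s_i-s_i'$ and $\alpha\phi_is_i$ are bounded by $C\alpha$. The former have mean $0$, and the latter have mean at most $\alpha\zeta$ in absolute value. Hoeffding's inequality over the $O(N^2)$ runs of consecutive events gives (iii).

**Step 5: a reference oracle.** Condition on $\omega$. A fresh query in $\mathbb X_j$ at time $t$ receives the next event, with label $\sigma_jz_i$, unless another arrival comes first. The other arrivals produce the answers $\bot$ and $y=\pm1$ at rates
$$\lambda_\bot=\frac{(1-\beta)S_{(t,\infty)}}\beta,\qquad\lambda_y=\frac R2+\frac{S_{(0,t]}+y\sigma_j\alpha\Phi_{(0,t]}}{2\beta}.$$

Now suppose that an example in $\mathbb X_j$ last received $\bot$ at time $t$. Given $\omega$ and the transcript, it lies in the region of event $i$ with probability proportional to $s_i\mathbb 1(t_i>t)$, independently of the other examples. Let it be repeated at time $t'$, and put $I=(t,t']$. The answer probabilities are proportional to
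$$v_\bot=S_{(t',\infty)},\qquad v_y=\tfrac12(S_I+y\sigma_j\alpha\Phi_I).$$

The *reference oracle* uses the same rules, with $S$ replaced by $S'$, with $\Phi$ replaced by $0$, and with $\alpha^2/2$ added to each $v_y$. Denote its quantities by $\lambda'$ and $v'$. Both oracles return the same label again on a repeat of an answered example.

Let $\mathbf P_0$ be the law of the reference transcript when the $z_i$ with $t_i\le1$ are replaced by independent fair signs. Then $\mathbf P_0$ does not depend on $\sigma$.

**Step 6: divergence per query.** Fix $\omega\in\mathbf E_0$. We bound the KL divergence of the true answer from the reference answer.

A fresh query is a race of exponential clocks, cut off at the next event or at time $1$. Its divergence is its expected duration times $\sum(\lambda\ln(\lambda/\lambda')-\lambda+\lambda')$. The expected duration is at most $1/R$. All rates are at least $cN/\beta$, and (iii) gives $|\lambda-\lambda'|\le C\alpha\sqrt{LN}/\beta$. So the divergence is at most
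$$\frac1R\sum\frac{(\lambda-\lambda')^2}{\lambda'}\le\frac{Cu\alpha^2L}N.\tag{4}$$

For a repeat, we use the standard inequality
$$\mathrm{KL}(p\|q)\le\big(2+\ln\max(p/q)\big)\|\sqrt p-\sqrt q\|_2^2$$
[Birgé and Massart, 1998]. Every reference probability is at least $c\alpha^2/N$, so the first factor is $O(L)$. The second is at most $4\|\sqrt v-\sqrt{v'}\|_2^2/\|v\|_1$, and $\|v\|_1\ge cN$. By (iii), $(\sqrt{v_\bot}-\sqrt{v'_\bot})^2\le C\alpha^2L$. With $0/0=0$, the divergence is therefore at most
$$\frac{CL}N\Big(\alpha^2L+\frac{\alpha^2\Phi_I^2}{S_I}+\big(\sqrt{S_I}-\sqrt{S_I'}\big)^2\Big).$$

If $|I|\ge h$, then (ii) and (iii) bound the bracket by $C\alpha^2L$. If $|I|<h$, then (i) gives $\Phi_I^2/S_I\le S_I\le CL^2$. In that case the triangle inequality in $\ell_2$ bounds the last term by
$$\Gamma(t)\triangleq\sum_{t<t_i\le t+h}\big(\sqrt{s_i}-\sqrt{s_i'}\big)^2.$$
In both cases the divergence of the repeat is at most
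$$\frac{CL}N\big(\alpha^2L^2+\Gamma(t)\big).\tag{5}$$

**Step 7: adaptivity.** Charge $\Gamma(t)$ to the query that received $\bot$ at time $t$. Each query is charged at most once. The charge concerns only later events, so the learner cannot select it after the fact.

To make this precise, consider the true process. Condition on an instance with at most $K$ regions and on the whole history through a given query, but no longer on $\omega$. The current time $t$ is a stopping time for the arrivals.

An unresolved region of size $s$ is resolved in $(t,t+h]$ with probability at most $hs$. By (3), it then contributes at most $C\alpha^2/s$ to $\Gamma(t)$. The expected number of decoys in this interval is $Nh$. By (3), each contributes at most $C\alpha^2$ in expectation. Hence
$$\mathbf E[\mathbb 1(\mathbf E_0)\Gamma(t)]\le C\alpha^2h(K+N)\le C\alpha^2L^5.\tag{6}$$

**Step 8: conclusion.** Let $\hat{\mathbf P}_\sigma$ be the law of the transcript when the true oracle is used on $\mathbf E_0$ and the reference oracle is used off $\mathbf E_0$. Extend $\mathbf P_0$ to $\omega$ by keeping the true conditional law of $\omega$ given the times, the shadow sizes and the $z_i$ with $t_i\le1$. The two laws of $\omega$ then have divergence at most $7N\zeta^2$. The chain rule, data processing and (4)–(6) give
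$$\mathrm{KL}(\hat{\mathbf P}_\sigma\|\mathbf P_0)\le7N\zeta^2+\frac{Cn\alpha^2L^6}N.$$

If $n\le cND/(\alpha^2L^6)$, the right side is at most $D/1000$. This also bounds the mutual information between $\sigma$ and the transcript. The coordinates of $\sigma$ are independent, so the average information per coordinate is at most $1/1000$.

Let $\bar e=\frac1{2D}\sum_j(1-\sigma_j\bar f_j)$, where $f$ is the output. Pinsker's inequality gives $\mathbf E\bar e\ge0.47$ under the modified law. After accounting for $\mathbf E_0$ and for stopping, $\mathbf E\bar e\ge0.45$ in the original interaction. So $\bar e>0.1$ with probability at least $0.35$. Under (2), the loss is at least $20\epsilon\bar e$, and Lemma 7 applies.

Since $ND/\alpha^2=\tilde\Theta(KMu^2)$, the first claim follows. Without repeats only (4) is needed, so the argument allows $n\le cND/(u\alpha^2L)$. This gives the second claim. $\square$

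*Proof of Theorem 5.* We always have $\Psi_{\rm wait}\ge r/\beta$. If $K<L^5$, both claims therefore follow from Lemma 8.

Otherwise, Lemmas 8 and 9 give all terms of $\Psi$ except $\Psi_{\rm det}$. Apply Lemma 10 with $u$ the point of $[1000/r,1]$ nearest to $(\beta M)^{-1/3}$. The resulting bound is $\tilde\Omega(rK/\beta)$ at the left endpoint, $\tilde\Omega(K(M/\beta^2)^{1/3})$ in the interior, and $\tilde\Omega(KM)$ at the right endpoint. For learners without repeats, use $(\beta M)^{-1/2}$ in the same way. $\square$

## 5 Discussions

The conjectured price $K/\beta$ is correct in part of the parameter space. For constant $r$, we have $\Psi\asymp d+\min\{K/\beta,\ d(K+1/\beta)\}$, so $K/\beta$ appears once $d\ge\min\{K,1/\beta\}$. In general, an optimal learner waits until an unresolved fraction of about $\max\{u^*,1/r\}$ remains. If that fraction still matters, it estimates the remainder by revisiting skipped items. This gives a statistical reason for labeling interfaces to support revisiting.

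Several questions remain. Our learner knows $K$, $\beta$ and $\nu$, is improper, and is not computationally efficient. The bounds leave logarithmic gaps. They do not cover $\beta>1/2$ or $r<r_0$, and they need not match when $\Lambda>M$. Finally, Alg. 1 never reads the answers in step 2. That step could use the cheaper unlabeled displays proposed by Huang et al. [2016], and the optimal tradeoff between displays and queries is open.

## A Additional Proofs for Sections 2 and 3

*Proof of Lemma 1.* Map the $L+1$ extrema of the Chebyshev polynomial $T_L$ affinely from $[-1,1]$ onto $[L^{-2},1]$. Let $a_l$ be the value at $0$ of the $l$th Lagrange basis polynomial for these nodes. The rule is exact in degree at most $L$. The $a_l$ alternate in sign, as do the extreme values of $T_L$, so
$$A=T_L\Big(\frac{L^2+1}{L^2-1}\Big)=\cosh\Big(L\ln\frac{L+1}{L-1}\Big)\le5.$$
A term of degree $i>L$ contributes at most $A|c_i|$. $\square$

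*Proof of Lemma 3.* It suffices to obtain accuracy $C\gamma$ with probability $0.9$. We can then rescale $\gamma$ and take coordinatewise medians of $O(\ln(1/\delta))$ runs. This is valid because the guarantee holds from every state.

Write $p_k=\rho(\mathbb U^k)$. After $\tau$ fresh queries, the expected unresolved mass is at most $\sum_kp_k(1-\beta p_k)^\tau\le K/(\beta\tau)$. Step 2 therefore leaves unresolved mass at most $u$ with probability $0.99$.

For the first bound, run step 2 with $u=\gamma$. Then average $yf(x)$ over $\lceil M'\rceil$ fresh queries, counting $\bot$ as zero. The bias is at most $\gamma$, and Azuma's inequality completes the argument.

For the second bound, run Alg. 1 and condition on the success of step 2. Sums over $k$ now range over the regions unresolved at that point, so $\sum_kp_k\le u$. Each use of Markov's inequality or a tail bound below is made with failure probability $0.01$.

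**Cost.** Step 4 makes $Tb=\tilde O(M'u/\beta+M')$ fresh queries. Its expected number of repeats is at most $2Tu\sum_{i\le m}\pi_i=O(TKL)=\tilde O(KM'u^2)$. We abort if this bound is exceeded by a factor of $100$.

**Sentinels.** Let $i_k$ be the first index in step 3 that falls in $\mathbb U^k$, or $\infty$ if there is none. We have $\mathbf E[i_k\mathbb 1(i_k\le m)]\le1/p_k$ and $1/\pi_i\le1+ui/K$. Also $\sum_kp_k(1-p_k)^m\le K/m\le\gamma$. By Markov's inequality, we may assume
$$\sum_{i_k=\infty}p_k\le C\gamma,\qquad\sum_{i_k\le m}\frac{p_k}{\pi_{i_k}}\le Cu.\tag{7}$$

Let $\mathcal U_t$ be the set of regions unresolved at the start of round $t$. For a given $f$, put $g_k=y_{i_k}f(x_{i_k})$ and $\bar g_k=\mathbf E_\rho[yf(x)\mid\mathbb U^k]$. We show that $\frac1T\sum_tZ_t(f)$ approximates
$$U(f)\triangleq\frac1T\sum_t\sum_{k\in\mathcal U_t}p_k\bar g_k.$$

**One round.** Condition on the past, including the sentinels' labels. For $k\in\mathcal U_t$ with $i_k\le m$, let $P_k$ be the total mass of the regions in $\mathcal U_t$ with a smaller first index. The round selects $i_k$ exactly when $J\ge i_k$, region $k$ is resolved in the window, and none of those earlier regions is. No index other than the $i_k$ can be selected. Given $l$, the probability of selecting $i_k$ is
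$$\pi_{i_k}\big[(1-s_l\beta P_k)^w-(1-s_l\beta(P_k+p_k))^w\big]=\pi_{i_k}\beta ws_l\int_{P_k}^{P_k+p_k}(1-s_l\beta x)^{w-1}dx.$$

Here $(w-1)\beta x\le1$. So the coefficient of $s^i$ in $(1-s\beta x)^{w-1}$ is at most $1/i!$ in absolute value. By Lemma 1, the conditional mean of $Z_t(f)$ is within $5u/L!\le\gamma$ of $\sum_{k\in\mathcal U_t,\,i_k\le m}p_kg_k$.

Since $1/u\le\beta w\le2/u$ and $\pi_m\ge\gamma/(2u)$, we have $|Z_t|\le10L^2u^2/\gamma$. By (7), the conditional second moment of $Z_t$ is at most
$$(5L^2u)^2\sum_{i_k\le m}\frac{\beta wp_k}{\pi_{i_k}}\le CL^4u^2.$$
Freedman's [1975] inequality and a union bound over $\mathbb F$ show that the average of the $Z_t$ deviates from the average of their conditional means by at most
$$C\sqrt{L^4u^2v/T}+CL^2u^2v/(\gamma T)\le C\gamma.$$

**Reuse of sentinels.** Let $T_k$ count the rounds with $k\in\mathcal U_t$. Then $\mathbf ET_k\le1+1/(\beta bp_k)$. Using $T_k\le T$ and $\beta b\ge1/u$, we obtain
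$$\mathbf E\sum_k(p_kT_k/T)^2\le2u^2/T.$$
Condition on all region memberships and epiphany coins. This fixes the $i_k$ and $T_k$, while the $g_k$ remain independent with means $\bar g_k$. By the inequalities of Markov and Hoeffding, replacing $g_k$ by $\bar g_k$ changes the average by at most $C\sqrt{vu^2/T}\le C\gamma$, for all $f$ at once. By (7), the regions without a sentinel contribute at most $C\gamma$. Thus $|\frac1T\sum_tZ_t(f)-U(f)|\le C\gamma$.

**Fresh answers.** A fresh query in step 4 contributes to the first sum with conditional mean $\rho(f)-(1-\beta)\sum p_k\bar g_k$, summed over the currently unresolved regions. Replacing that set by $\mathcal U_t$ affects each region in at most one round. It therefore changes the average by at most $u/T\le\gamma$.

Since $Tb\ge M'$, Azuma's inequality puts the first term of the output within $C\gamma$ of $\rho(f)-(1-\beta)U(f)$, for all $f$. Adding the second term proves the claim. $\square$

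*Proof of Lemma 4.* Lemma 3, with $\mathbb F=\{1\}$, $u=1$ and $\delta=0.01/n$, costs $\tilde O(K+1/\beta)$ per set.

Alternatively, query each set in fresh batches of size $B=\lceil C\ln(2nK/\beta)\rceil$, until a batch has at most $B/2000$ abstentions. Return that batch's average, counting $\bot$ as zero.

The expected total number of fresh abstentions is at most $K/\beta$. With probability $0.999$ it is at most $1000K/\beta$, and then there are at most $n+1000K/\beta$ batches. By Hoeffding's inequality, with probability $0.999$ the true labels of each such batch average within $1/2000$ of their mean.

Accepted batches cost $nB$, and rejected batches cost $O(K/\beta)$. Since $n\ln(1/\beta)\le n\ln n+1/\beta$, the total is $\tilde O(n+K/\beta)$. Use the cheaper of the two methods. $\square$

## B Additional Proofs for Section 4

*Proof of Lemma 7.* Take a refining sequence of finite partitions of $\mathbb X_1,\dots,\mathbb X_D$ into bins, such that the sequence separates points and the largest bin mass tends to zero. Draw a mixed instance from the prior, and give each bin one independent type. The result is an ordinary instance whose best hypothesis has error at most $\nu$.

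Generate a bin's type only when the bin is first queried. The run then agrees with the run on the mixed instance until two distinct queried examples share a bin. The mixed run does not depend on the partition and queries at most $n$ examples. So the probability of such a collision tends to zero.

Given the run, the unqueried bins have independent types. By Chebyshev's inequality, the errors of the output and of the best assignment of one label per set differ from their mixed values by $o(1)$ in probability. For a fine enough partition, there are thus at most $K$ regions and the regret exceeds $\epsilon$, with probability above $0.05$. Averaging yields a fixed instance. $\square$

*Proof of Lemma 8.* Give each of $D$ sets its own $J\le r^2/3600$ regions. Each region has relative mass $p=60/(r\sqrt J)$ and one uniformly random label. The remaining examples are known and have fair labels. Then $\eta_j=pS_j$, where $S_j$ is a sum of $J$ fair signs. The loss is $30\epsilon X$, where
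$$X=\frac1{D\sqrt J}\sum_j\big(|S_j|-\bar f_jS_j\big)\ge0.$$

Let $N_j$ count the epiphanies in $\mathbb X_j$. With $n$ queries, $\sum_j\mathbf EN_j\le n\beta Jp$. Generate each region's label only when it is resolved. The labels generated in $\mathbb X_j$ sum to a martingale with second moment $\mathbf EN_j$, and the other labels are conditionally fair. Hence $\mathbf E[\bar f_jS_j]\le\sqrt{\mathbf EN_j}$.

The second and fourth moments of $S_j$ give $\mathbf E|S_j|\ge\sqrt{J/3}$. So $\mathbf EX\ge0.57$ when $n\le cD/(\beta p)$. Also $\mathbf EX^2\le4$. The Paley–Zygmund inequality gives $\Pr\{X>0.07\}\ge1/16$. By Lemma 7, $Q\ge cDr\sqrt J/\beta$ whenever $DJ\le K$.

Taking $D=\min\{d-1,K\}$ and $J=\min\{\lfloor K/D\rfloor,\lfloor r^2/3600\rfloor\}$ gives $Q\ge c\Psi_{\rm wait}$.

To obtain $Q\ge cM$, take $D=d-1$ and $J=\lfloor r^2/3600\rfloor$, and declare all these groups known. This uses no regions, and the same calculation applies with $\beta$ replaced by $1$. $\square$

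*Proof of Lemma 9.* Take $D=1$, $N=K/L^3$ and $R=rN/500\ge N$. Draw a fair sign $\sigma$. For each $l$, create $\mathrm{Poisson}(N|a_l|/s_l)$ regions of weight $s_l$ and label $\sigma\operatorname{sign}a_l$. For each label $y$, add a known group with that label and with weight
$$R+\beta N\sum_{l:\ \sigma\operatorname{sign}a_l=-y}|a_l|e^{-s_l}.$$
Types are drawn in proportion to weight.

The expected number of regions is at most $5K/L$. The weight labeled $\sigma$ minus the weight labeled $-\sigma$ has mean $N(1-\beta\sum_la_le^{-s_l})\ge0.49N$ and variance at most $5N$. So with probability $0.99$ there are at most $K$ regions, the total weight is at most $13R$, and $\sigma\eta_1\ge0.4N/(13R)>15/r$.

Draw from each region and group a Poisson number of examples, with mean equal to its weight. Use these examples in random order for the fresh queries. With probability $0.99$ there are at least $R$ of them. Reveal the following counts:

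- for each $i\ge2$ and each label, the number of regions with that label that are drawn exactly $i$ times;
- among all remaining examples, the numbers whose first answers are $\bot$, $1$ and $-1$.

These counts suffice to simulate all fresh queries and repeats on the sample, without knowing $\sigma$. Indeed, one can draw the order and the remaining coins. An abstained example that is alone in its region stays unanswered.

Given $\sigma$, the counts are independent Poisson variables. Put $G=N\sum_l|a_l|e^{-s_l}$. The last three counts have means $(1-\beta)G$, $R+\beta G$ and $R+\beta G$, for either value of $\sigma$. By Lemma 1, flipping $\sigma$ changes the other means by a total of
$$2N\sum_{i\ge2}\frac1{i!}\Big|\sum_la_le^{-s_l}s_l^{i-1}\Big|\le10N\sum_{j>L}\frac{2^j}{j!}\le0.01.$$
This bounds the total variation distance between the two laws of the counts.

A learner making at most $R$ queries therefore has $\sigma\bar f_1\le0$ with probability at least $0.45$. With probability at least $0.44$, there are also at most $K$ regions and the loss exceeds $7\epsilon$. Lemma 7 completes the proof. $\square$
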